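# Guarantees and limits of linear formulations for the Anchor-Robust Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Anchor-Robust Project Scheduling Problem asks for a baseline schedule that meets a deadline and guarantees the starting times of a maximum-weight set of jobs. Its dominance-based formulation is known to be exact in two special cases. We determine the strength of this formulation in general. For every precedence graph on $n$ jobs and every uncertainty set, its relaxation can be rounded with a loss of $O(\varepsilon^{-1}\log n)$ when the deadline is extended by a factor $1+\varepsilon$. This bound is tight in both parameters. We then prove, with no complexity assumption, that no compact formulation can do much better. Even with an uncertainty budget of one, every linear formulation of quasi-polynomial size has worst-case integrality gap at least $(\log n)^{1/6-o(1)}$, and a constant gap requires $2^{n^{\Omega(1)}}$ inequalities. Finally, when each job has its own uncertainty set, the rounding remains valid and the problem is hard to approximate within $(\log n)^{1-\gamma}$ for every $\gamma>0$.

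*Keywords:* project scheduling; robust 2-stage optimization; integrality gap; extended formulations; approximation algorithms.

## 1 Introduction

A project consists of a set $J$ of $n$ jobs with processing times $p\in\mathbb R_+^J$ and an acyclic precedence graph $G(p)$, with dummy first and last jobs $s$ and $t$. A schedule is a vector $x$ of starting times with $x_s=0$ and $x_j-x_i\ge p_i$ on every arc $(i,j)$. The processing times that actually occur are $p+\delta$, for an unknown $\delta$ in an uncertainty set $\Delta\subset\mathbb R_+^J$. A schedule feasible for all $\delta$ may miss the deadline, while a schedule chosen after $\delta$ is observed offers no date to commit to.

*Anchored jobs.* Bendotti, Chrétienne, Fouilhoux and Pass-Lanneau (2023) proposed a compromise. A set $H\subseteq J$ is *anchored* for a deadline $M$ if some schedule $x$ of $G(p)$ with $x_t\le M$ can be repaired, for each $\delta\in\Delta$, into a schedule of $G(p+\delta)$ that agrees with $x$ on $H$. Problem (AnchRob) is to find an anchored set of maximum weight. It is NP-hard under the budgeted uncertainty of Bertsimas and Sim (2004), in which at most $\Gamma$ jobs are delayed, job $i$ by at most $\hat\delta_i$.

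*The dominance-based formulation.* The same authors (Bendotti et al., 2021) gave a compact mixed-integer formulation, called (Dom). Its relaxation describes the convex hull of the anchored sets in two cases. One is box uncertainty. The other is $\Gamma=1$ with equal deviations, when all $s$–$t$ paths have the same length. In their experiments, gaps are much larger with unequal deviations, and series-parallel graphs with unequal deviations are the hardest to solve. Two questions follow. How good is (Dom) outside the exact cases? Could another compact formulation be substantially better?

To our knowledge, no published work gives a general approximation guarantee for (AnchRob), or a lower bound on the size of its formulations. For the related time-cost tradeoff problem, Skutella (1998) gave bicriteria roundings and Svensson (2013) proved conditional inapproximability. Lower bounds for arbitrary linear formulations go back to Yannakakis (1991). They were extended to approximation by Braun et al. (2015), Chan et al. (2016), Kothari et al. (2017) and Bazzi et al. (2019), and applied to machine scheduling by Tiwary et al. (2019).

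The present work answers the first question up to a constant factor, and the second up to the exponent of a logarithm.

- If the deadline is extended by a factor $1+\varepsilon$, the worst-case gap of (Dom) is $\Theta(\varepsilon^{-1}\log n)$. The upper bound holds for all graphs and all uncertainty sets. The factor $\log n$ already occurs on series-parallel graphs with $\Gamma=1$.
- Every formulation of quasi-polynomial size has gap at least $(\log n)^{1/6-o(1)}$, whatever variables and cuts it uses. This is the main result. Its instances differ from the second exact case only in having unequal deviations.
- If the uncertainty set may depend on the job, the logarithmic loss of the rounding is nearly optimal among all polynomial algorithms, under a standard assumption.

The three lower bounds share one idea. A small project is nested inside itself many times. At each level the relaxation collects a reward, which a true schedule can collect only by giving up as much in the deeper levels.

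Section 2 contains preliminaries. Section 3 treats (Dom), Section 4 treats arbitrary formulations, and Section 5 treats job-dependent uncertainty sets.

## 2 Preliminaries

### 2.1 General notation

Write $i\prec j$ if $i\ne j$ and there is an $i$–$j$ path. Let $L^0_{ij}$ be the length of a longest such path in $G(p)$, and let $L^\Delta_{ij}$ be the maximum of this length in $G(p+\delta)$ over $\delta\in\Delta$. As in Bendotti et al. (2021), these values are taken as precomputed. Assume $M>0$ and $M\ge L^0_{st}$. For weights $w\in\mathbb R_+^J$, let $\mathrm{opt}_w(M)$ be the optimal value of (AnchRob).

The first characterization below is the longest-path form of that of Bendotti et al. (2023). The second is the dominance property of Bendotti et al. (2021).

**Proposition 1.** *A set $H$ is anchored for deadline $M$ if and only if every chain $j_1\prec\dots\prec j_k$ of $H$ satisfies*
$$L^\Delta_{sj_1}+\sum_{l<k}L^\Delta_{j_lj_{l+1}}+L^0_{j_kt}\le M. \tag{1}$$
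*Equivalently, some schedule $z$ of $G(p)$ with $z_t\le M$ satisfies $z_j-z_i\ge L^\Delta_{ij}$ for all $j\in H$ and all $i\prec j$.*

Call job $j$ *admissible* if $\{j\}$ is anchored, that is, if $L^\Delta_{sj}+L^0_{jt}\le M$.

### 2.2 Formulations and their gap

The relaxation of (Dom) maximizes $\sum_j w_jh_j$ over $z\ge0$ and $h\in[0,1]^J$, subject to $z_t\le M$ and
$$z_j-z_i\ge L^0_{ij}+(L^\Delta_{ij}-L^0_{ij})\,h_j\qquad\text{for all } i\prec j, \tag{2}$$
where $h_t=0$. We also fix $h_j=0$ for inadmissible jobs, as the valid inequalities of Bendotti et al. (2021) do.

More generally, a *formulation* is any polyhedron $\mathcal P$, in the variables $h$ and any number of others, whose projection on $h$ contains the incidence vectors of all anchored sets. It may depend arbitrarily on $G(p)$, $\Delta$ and $M$, but not on $w$. Its *size* is its number of inequalities. For $\varepsilon\ge0$, its *$\varepsilon$-gap* is
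$$\sup_{w\ge0}\ \frac{\max_{\mathcal P}\sum_j w_jh_j}{\mathrm{opt}_w((1+\varepsilon)M)}.$$
The $0$-gap is the usual integrality gap. A lower bound on the $\varepsilon$-gap is also a lower bound on the $0$-gap.

### 2.3 Basic instances and blocks

An instance is *basic* if $p=0$ and $\Delta$ is budgeted with $\Gamma=1$. Then $L^\Delta_{ij}=\max\{\hat\delta_k: i\preceq k\prec j\}$, with $\hat\delta_s=0$. A *timing* is a real function $z$ on the jobs that is nondecreasing along arcs. It *protects* job $j$ if
$$z_j\ge z_k+\hat\delta_k\qquad\text{for all }k\prec j.$$
By Proposition 1, a set is anchored if and only if some timing with values in $[0,M]$ protects all its jobs.

A *block* is a weighted basic instance with a first and a last job. The *span* of a timing is the difference between the times of these two jobs. A block is *tame* if, for every timing, the protected jobs have total weight at most the span. A tame block thus has $\mathrm{opt}_w(M')\le M'$ for every deadline $M'$.

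For $\lambda>0$, the block $\lambda B$ is obtained from $B$ by multiplying all deviations and weights by $\lambda$. Scaling preserves tameness, and so does placing blocks in series. A job with deviation $1$ placed in front of other jobs is called a *guard*. Throughout, unspecified weights, deviations and processing times are zero.

**Lemma 1.** *Let $B$ be a tame block with deviations at most $1/2$. Suppose that in a basic instance $B$ comes after a guard $g$ and before a job $e$. Then, for every timing $z$, the protected jobs of $B$ weigh at most $(z_e-z_g-\frac12)^+$.*

*Proof.* Consider the timing $z'=\max(z,z_g+\frac12)$ of $B$. A job of $B$ protected by $z$ has time at least $z_g+1$. Since deviations in $B$ are at most $1/2$, it is also protected by $z'$ within $B$. The span of $z'$ is at most $(z_e-z_g-\frac12)^+$. □

## 3 The gap of formulation (Dom)

Section 3.1 gives the upper bound. Sections 3.2 and 3.3 show that both of its factors are needed.

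### 3.1 A rounding algorithm

**Theorem 1.** *Let $\varepsilon>0$, and let $(z,h)$ be feasible for the relaxation of (Dom) on an arbitrary instance. One can find in polynomial time a set $H$, anchored for deadline $(1+\varepsilon)M$, such that*
$$\sum_j w_jh_j\le\bigl(1+(1+1/\varepsilon)\ln n\bigr)\,w(H).$$

*Proof.* For $\eta\in(0,1]$ let $J_\eta=\{j:h_j\ge\eta\}$. Split $J_\eta$ into classes according to the value of $\lfloor z_j/(\eta\varepsilon M)\rfloor$. There are at most $(1+1/\varepsilon)/\eta$ classes.

For jobs $i\prec j$ of one class, inequality (2) gives $z_j-z_i\ge h_jL^\Delta_{ij}\ge\eta L^\Delta_{ij}$. For any chain of the class, the middle sum in (1) is therefore at most $\varepsilon M$. The two other terms add up to at most $L^\Delta_{sj_1}+L^0_{j_1t}\le M$, because $j_1$ is admissible. So each class is anchored for deadline $(1+\varepsilon)M$.

Let $H$ be the heaviest set among the admissible singletons and the classes obtained when $\eta$ ranges over the positive values $h_j$. For every $\eta\in(0,1]$, rounding $\eta$ up to the next such value shows that $w(J_\eta)\le(1+1/\varepsilon)w(H)/\eta$. Also $w(J_\eta)\le n\,w(H)$. Now $\sum_jw_jh_j=\int_0^1w(J_\eta)\,d\eta$. Use the first bound for $\eta\ge1/n$ and the second for $\eta<1/n$. □

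No extension is needed when the deadline already leaves a margin over the worst-case makespan $L^\Delta_{st}$.

**Corollary 1.** *If $M\ge(1+\varepsilon)L^\Delta_{st}$, then (AnchRob) can be approximated within $1+(2+1/\varepsilon)\ln n$ while respecting the deadline. The same bound holds for the integrality gap of (Dom).*

*Proof.* The two outer terms of (1) now add up to at most $L^\Delta_{st}\le M/(1+\varepsilon)$. Run the algorithm with $\varepsilon/(1+\varepsilon)$ in place of $\varepsilon$. □

### 3.2 Series-parallel precedence graphs

Let $B_0$ be a single job. Block $B_k$ starts with a guard $g$ and ends with a job $e$, and has two parallel branches between them. The first branch is one job of weight $1/2$, called the *checkpoint*. The second consists of four copies of $\frac12B_{k-1}$ in series. Thus $B_k$ is series-parallel and has $2\cdot4^k-1$ jobs.

**Proposition 2.** *Block $B_K$ is tame, but the relaxation of (Dom) on $B_K$ with $M=1$ has value at least $K/6$.*

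*Proof.* Consider a timing of span $S$. If $S<1$, no job of positive weight is protected. Otherwise, by induction and Lemma 1, the protected weight is at most $\frac12+(S-\frac12)$. Hence $B_K$ is tame.

At depth $\ell\le K$ of the recursion there are $4^\ell$ copies, and they are totally ordered. For $\ell<K$, each has a guard of deviation $2^{-\ell}$ and a checkpoint of weight $2^{-\ell-1}$. In the $u$-th copy, put the first job at time $(u-1)4^{-\ell}$. If $\ell<K$, put its checkpoint $c$ and its last job at time $u4^{-\ell}$. Set $h_c=2^{-\ell}$ if
$$(u-1)\bmod 4^i\ \ge\ 2^i-1\qquad\text{for all }1\le i\le\ell.$$
Set all other values of $h$ to zero.

To verify (2), it suffices to show $z_c-z_g\ge2^{-\ell}2^{-m}$ when $h_c>0$ and $g\prec c$ is a guard of depth $m$. For $m\ge\ell$ this follows from $z_c-z_g\ge4^{-\ell}$. For $m=\ell-i$, the guard $g$ opens the depth-$m$ copy containing $c$, or an earlier one. Then $z_c-z_g\ge2^i4^{-\ell}$, as required.

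The fraction of checkpoints of depth $\ell$ with $h_c=0$ is at most $\sum_{i\ge1}(2^i-1)4^{-i}=2/3$. Each depth $\ell<K$ therefore contributes at least $\frac13\cdot4^\ell\cdot2^{-\ell-1}\cdot2^{-\ell}=\frac16$. □

### 3.3 Dependence on the deadline extension

**Theorem 2.** *Let $\varepsilon\in(0,1]$ and $n\ge\max(7,\varepsilon^{-3})$. The largest $\varepsilon$-gap of (Dom) on instances with at most $n$ jobs is $\Theta(\varepsilon^{-1}\log n)$. The lower bound holds for $\Gamma=1$.*

*Proof.* By Theorem 1 and Proposition 2, only the lower bound for $\varepsilon\le1/8$ remains. Let $m=\lfloor1/(8\varepsilon)\rfloor$ and $M=4m+3$, so that $\varepsilon M<1$. Take copies $B^1,\dots,B^m$ of $B_K$, and add the following jobs:

- $a_i$ before $B^i$, with processing time $4i$ and deviation $2$;
- $b_i$ after $B^i$, with processing time $4(m-i)$;
- for $i<i'$, a job $d_{ii'}$ after $B^i$ and before $B^{i'}$, with deviation $4(i'-i)+2$.

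There are at most $3m^24^K$ jobs, so one can take $K=\Omega(\log n)$.

Every $j\in B^i$ has $L^\Delta_{sj}=4i+2$ and $L^0_{jt}=4(m-i)$, so it is admissible. For two jobs in different copies, the left-hand side of (1) equals $M+1$. Hence a set anchored for deadline $(1+\varepsilon)M$ meets at most one copy $B^i$. That copy is scheduled within $[4i,4i+4]$, so by tameness the set weighs at most $4$.

For the relaxation, use on $B^i$ the solution of Proposition 2, with times shifted by $4i+2$ and with $h$ halved. Put $a_i$ at time $0$, jobs $b_i$ and $d_{ii'}$ at time $4i+3$, and $t$ at time $M$. This is a schedule. It remains to check (2) for $j\in B^{i'}$ and a predecessor $v$ outside $B^{i'}$.

If $v$ is $s$ or some $a_i$, then $z_j-z_v\ge4i'+2\ge L^\Delta_{vj}$. Otherwise $v\in B^i$ or $v=d_{ii''}$, for some $i<i'$. In that case $L^0_{vj}=0$ and
$$z_j-z_v\ge4(i'-i)-1\ge\tfrac12\bigl(4(i'-i)+2\bigr)\ge h_jL^\Delta_{vj}.$$
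The value of the relaxation is at least $mK/12$, so the $\varepsilon$-gap is at least $mK/48$. □

No algorithm can essentially avoid the factor $1/\varepsilon$. Replace each $B^i$ by one job of weight $1$, and keep $d_{ii'}$ only for the edges $ii'$ of a given graph. By (1), the anchored sets of these unit-weight jobs are the stable sets of the graph, for every deadline in $[M,M+1)$. By Zuckerman (2007), a polynomial algorithm with ratio $O(\varepsilon^{\gamma-1}\log n)$ for all $\varepsilon$, with $\gamma>0$ fixed, would imply P = NP.

## 4 A lower bound for all linear formulations

This section proves the main result.

**Theorem 3.** *There is a constant $C$ with the following property. For all integers $r\ge\alpha\ge2$, there is a basic instance with at most $r^{C\alpha^6\log\alpha}$ jobs on which every formulation of size less than $2^r$ has $\varepsilon$-gap greater than $\alpha/(1+\varepsilon)$, for all $\varepsilon\ge0$.*

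Taking $r$ polylogarithmic in $n$, or taking $\alpha$ constant, gives the following.

**Corollary 2.** *Fix $a\ge1$ and $\varepsilon\ge0$. On basic instances with at most $n$ jobs, formulations of size at most $2^{(\log n)^a}$ have worst-case $\varepsilon$-gap*
$$\Omega\bigl((\log n)^{1/6}/(\log\log n)^{1/3}\bigr).$$
*Formulations with bounded $\varepsilon$-gap need size $2^{n^{\Omega(1)}}$.*

The construction has two parameters: a power of two $q\ge16$, and an integer $D\ge q$. Put
$$M=2q,\qquad K=q/4,\qquad\beta=1/(336\sqrt q).$$
Section 4.1 introduces a graph whose vertices can be labeled almost consistently on every set of $D$ vertices. Section 4.2 builds a tame block from it. Section 4.3 shows that the local labelings behave like an anchored set of weight $\Omega(\sqrt q\,M)$. Section 4.4 shows that small formulations cannot rule this out.

### 4.1 An expander with shifts

By Lubotzky, Phillips and Sarnak (1988), for every $R\ge1$ there is a $14$-regular graph $X$ with girth greater than $2R$, with $2^{O(R)}$ vertices, and with second largest eigenvalue at most $2\sqrt{13}$. Take $R=\lceil32q^2\ln D\rceil$. The vertex set $U$ then satisfies $q\le|U|\le D^{O(q^2)}$. By the eigenvalue bound, at least $3|S|$ edges leave every set $S$ with $|S|\le|U|/2$.

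By Petersen's theorem, $X$ has a $2$-factor. Orient its cycles, and let $\nu(u)$ be the successor of $u$. The other edges form a $12$-regular graph $X_0$, in which at least $|S|$ edges leave every such set $S$.

Give each ordered edge $(u,v)$ a *shift* $c_{uv}\in\mathbb Z_q$, with $c_{vu}=-c_{uv}$. The shifts on $X_0$ are zero. The shifts $c_{u\nu(u)}$ are chosen so that each residue occurs for at least $|U|/(2q)$ vertices $u$.

Let $\Xi=U\times\mathbb Z_q$. A *random link* is the pair $(\xi,\xi')=\bigl((u,i),(v,i+c_{uv})\bigr)$, for a uniform ordered edge $(u,v)$ and a uniform $i\in\mathbb Z_q$. Its distribution is symmetric in $\xi$ and $\xi'$.

**Lemma 2.** *For every $\psi:\Xi\to\mathbb R$, the mean of $|\psi(\xi)-\psi(\xi')|$ over independent uniform $\xi,\xi'$ is at most $84$ times its mean over a random link.*

*Proof.* Let $A_0$ and $A_1$ be the means over the links coming from $X_0$ and from the $2$-factor. The mean over a random link is $(6A_0+A_1)/7$.

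A set of density $\sigma\le1/2$ in $U$ separates two independent vertices with probability at most $2\sigma$. It separates a random edge of $X_0$ with probability at least $\sigma/6$. Let $\bar\psi_i$ be the mean of $\psi(\cdot,i)$. Integrating over level sets gives $\mathbb E|\psi(u,i)-\bar\psi_i|\le12A_0$. By the choice of shifts,
$$\mathbb E_{i,i'}|\bar\psi_i-\bar\psi_{i'}|\le2\,\mathbb E_{u,i}|\bar\psi_i-\bar\psi_{i+c_{u\nu(u)}}|\le2(A_1+24A_0).$$
The mean over independent pairs is thus at most $72A_0+2A_1\le84(6A_0+A_1)/7$. □

For $a\in\mathbb Z_q$, let $\|a\|$ be its cyclic distance to $0$. The next lemma is a quantitative variant, for graphs of large girth, of the Sherali–Adams solutions of Charikar, Makarychev and Makarychev (2009). It is proved in Appendix A.

**Lemma 3.** *There are distributions $\mu_S$ on labelings $\varphi:S\to\mathbb Z_q$, one for each $S\subseteq U$ with $|S|\le D$, such that $\mu_{S'}$ is the marginal of $\mu_S$ whenever $S'\subseteq S$, and*
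$$\mathbb E_{\mu_{\{u,v\}}}\|\varphi_v-\varphi_u-c_{uv}\|\le3\qquad\text{for every edge }uv.$$

Suppose that $F=\sum_SF_S$, where $|S|\le D$ and $F_S$ depends only on the labels in $S$. Put $\tilde{\mathbb E}F=\sum_S\mathbb E_{\mu_S}F_S$. Expanding in characters of $\mathbb Z_q^U$ shows that this value does not depend on the decomposition. It is nonnegative if all the $F_S$ are.

### 4.2 The instance

Let $W$ be a finite set, to be chosen in Section 4.4. The *skeleton* is a digraph with a first node $o$, a last node $o'$, and two other kinds of nodes. The *grid nodes* are $(\xi,\tau)$, for $\xi\in W\times\mathbb Z_q$ and $0\le\tau\le q$. The *merge nodes* are $(\xi,\xi',\tau)$, for distinct $\xi,\xi'\in W\times\mathbb Z_q$ and $0\le\tau<q$. There are three kinds of arcs, where $\tau<q$:

- *check arcs* $(\xi,\tau)\to(\xi,\tau+1)$;
- *plain arcs* from $(\xi,\tau)$ and from $(\xi',\tau)$ to $(\xi,\xi',\tau)$;
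- *slots* $o\to(\xi,\tau)$, $\ ((v,i),\tau)\to((v,i+1),\tau+1)$, $\ (\xi,q)\to o'$ and $(\xi,\xi',\tau)\to o'$.

Let $C_0$ be a single job. To obtain $C_k$, turn every node of the skeleton into a job. Replace each check arc by a path through a guard and then a checkpoint. Replace each slot by a path through a guard and then $M$ copies of $\frac1MC_{k-1}$ in series. The instance is $C_K$ with deadline $M$. It has $(q|W|)^{O(K)}$ jobs.

Each injection of $U$ into $W$ defines a weight vector, as follows. Identify $U$ with its image. Draw a random $o$–$o'$ path $\Pi$ of the skeleton, of one of two equally likely types.

- A *diagonal path* visits the nodes $((u,i+\tau),\tau)$ for $\tau=0,\dots,q$, where $(u,i)$ is uniform in $\Xi$.
- A *test path* visits $(\xi,\tau)$ and $(\xi,\xi',\tau)$, where $(\xi,\xi')$ is a random link and $\tau$ is uniform in $\{0,\dots,q-1\}$.

Let $f_e$ be the probability that $\Pi$ uses slot $e$. Each copy in slot $e$ gets the weights of $C_{k-1}$ multiplied by $f_e/M$. The checkpoint of $(\xi,\tau)\to(\xi,\tau+1)$ gets weight $\beta/|\Xi|$ if $\xi\in\Xi$.

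**Proposition 3.** *With the weights defined by any injection, every block $C_k$ is tame.*

*Proof.* We use induction on $k$. Fix a timing $z$ of span $S$. For a skeleton arc $e$, let its length $d_e$ be the difference between the times of its ends. Let $Y_1$ be the expectation of $\sum_e\min(d_e,\frac12)$ along a diagonal path. Let $Y_2$ be the expected length of the plain arc of a test path.

By Lemma 1, slot $e$ contributes at most $f_e\bigl(d_e-\min(d_e,\frac12)\bigr)$. The lengths along $\Pi$ add up to $S$. So the slots contribute at most $S-\frac12(Y_1+Y_2)$ in total.

The checkpoints of the check arcs contribute at most $\beta Z$, where $Z$ is the expected number of indices $\tau$ with $z(\xi,\tau+1)\ge z(\xi,\tau)+1$, for $\xi$ uniform in $\Xi$. By the choice of $\beta$, the following claim completes the proof.

*Claim.* $Z\le168\sqrt q\,(Y_1+Y_2)$.

The plain arc of a test path has length at least $(z(\xi',\tau)-z(\xi,\tau))^+$. By the symmetry of links and Lemma 2, independent uniform $\xi,\xi'$ satisfy
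$$\sum_{\tau<q}\mathbb E|z(\xi,\tau)-z(\xi',\tau)|\le168\,qY_2. \tag{3}$$
Draw $\xi$ and, independently, a diagonal path. Let $y_\tau$ be the time of the path's grid node of index $\tau$. That node is uniform in $\Xi\times\{\tau\}$. By (3) and Markov's inequality, the expected number of $\tau<q$ with $|z(\xi,\tau)-y_\tau|>\sqrt q$ is at most $168\sqrt q\,Y_2$.

For each other index counted by $Z$, consider the interval $[z(\xi,\tau),z(\xi,\tau)+1]$. These intervals have disjoint interiors and lie in $[z_o,z_{o'}]$. All their points are within $\sqrt q+1$ of the time of a node of the diagonal path. Summing over the arcs of that path, their number is at most
$$\sum_e\min(d_e,\,2\sqrt q+2)\le8\sqrt q\sum_e\min(d_e,\tfrac12).$$
This has expectation $8\sqrt q\,Y_1$, which proves the claim. □

### 4.3 Anchored sets from labelings

Let $\varphi:W\to\mathbb Z_q$ be any labeling. Set $z_o=0$, $z_{o'}=M$ and
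$$z((v,i),\tau)=\tau+\bigl((\varphi_v-i)\bmod q\bigr).$$
Put each merge node at the later of the times of its two predecessors. All arc lengths are integers in $[0,M]$, and check arcs have length $1$. The slot from $((v,i),\tau)$ to $((v,i+1),\tau+1)$ has length $q$ if $i=\varphi_v$, and length $0$ otherwise.

Extend $z$ recursively to $C_k$, the job of $C_0$ having time $0$. Put each guard at the time of the tail of its arc, and each checkpoint at the time of the head. In a slot of length $d$ whose tail has time $y$, the first $(d-1)^+$ copies are *active*. The $l$-th active copy receives the timing of $C_{k-1}$, scaled to the interval $[y+l,y+l+1]$. The other copies are placed at time $y+d$.

Let $H_0(\varphi)=\varnothing$. Let $H_k(\varphi)$ consist of the checkpoints of all check arcs and of the sets $H_{k-1}(\varphi)$ of all active copies.

**Proposition 4.** *The set $H_K(\varphi)$ is anchored. For the weights defined by any injection, its weight is $F(\varphi|_U)$, where the function $F$ depends neither on $W$ nor on the injection. Moreover, $F$ is a sum of functions of at most $2K$ labels each, and*
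$$\tilde{\mathbb E}F\ge\sqrt q\,M/5376.$$

*Proof.* We show by induction that every job of $H_k(\varphi)$ is protected and has time at least $1$. All deviations are at most $1$, so this holds for the checkpoints of check arcs. Consider a job of $H_{k-1}(\varphi)$ in an active copy. By induction it is protected within its copy. It starts at least one unit after the guard of the slot, and hence after all predecessors of that guard. It also starts at least $1/M$ after all jobs of the earlier copies in the slot, whose deviations are at most $1/M$. So it is protected.

Define the *loss* of $\Pi$ as $\ell(\Pi)=M-\sum_e(d_e-1)^+$, summing over the slots of $\Pi$. It lies in $[0,M]$ and depends on at most two labels. The weight $F_k$ of $H_k(\varphi)$ satisfies
$$F_k=\beta q+F_{k-1}\,\mathbb E_\Pi[1-\ell(\Pi)/M].$$
With independent paths $\Pi_1,\Pi_2,\dots$, this gives
$$F=F_K=\beta q\sum_{k=0}^{K-1}\mathbb E_{\Pi_1,\dots,\Pi_k}\prod_{l=1}^k\bigl(1-\ell(\Pi_l)/M\bigr). \tag{4}$$
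Each product depends on at most $2K\le D$ labels.

A diagonal path has at most three slots of positive length, so its loss is at most $3$. The loss of a test path is at most $2$ plus the length of its plain arc. Fix the ordered edge $(u,v)$ of its link, and let $a=(\varphi_v-\varphi_u-c_{uv})\bmod q$. The plain arc has length $a$ for $q-a$ values of $i$, and length $0$ for the others. Its mean length is $a(q-a)/q\le\|a\|$. Lemma 3 therefore gives
$$\tilde{\mathbb E}\,\mathbb E_\Pi\,\ell(\Pi)\le(3+5)/2=4.$$
Each product in (4) is pointwise at least $1-\sum_l\ell(\Pi_l)/M$. Applying $\tilde{\mathbb E}$, the $k$-th term of the sum is at least $1-4k/M\ge1/2$. Hence $\tilde{\mathbb E}F\ge\beta qK/2=\sqrt q\,M/5376$. □

### 4.4 Proof of Theorem 3

For $f:\{-1,1\}^N\to\mathbb R_+$, let $\deg f$ be its degree as a multilinear polynomial. Let $\deg_+f$ be the least $d$ such that $f$ is a sum of nonnegative functions of at most $d$ variables each. We use the following consequence of Theorem 1.7 of Kothari, Meka and Raghavendra (2017).

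**Proposition 5** (Kothari et al., 2017)**.** *There is a constant $c_0>0$ such that for every $N\ge2$ there are an integer $m=N^{O(1)}$ and a function $\mathsf g:[m]^2\to\{-1,1\}$ with the following property. For every $f:\{-1,1\}^N\to\mathbb R_+$ of mean $1$, the matrix*
$$\bigl(f(\mathsf g(x_1,y_1),\dots,\mathsf g(x_N,y_N))\bigr)_{x,y\in[m]^N}$$
*has nonnegative rank at least $2^{c_0(\deg_+(f+1/N)-8\deg f)}$.*

*Proof of Theorem 3.* Let $q$ be the least power of two with $\sqrt q\ge5376(2\alpha+3)$, and let $D=8q^2+\lceil(r+1)/c_0\rceil$. Then $q=O(\alpha^2)$ and $D=r^{O(1)}$.

Encode each label by $b=\log_2q$ signs. Then $F$ becomes a function of $N=b|U|$ signs, of degree at most $2Kb\le q^2$. Take $m$ and $\mathsf g$ from Proposition 5, and set $W=U\times[m]^b$. Since $|W|=D^{O(q^2\log q)}$, the number of jobs is
$$D^{O(q^3\log q)}=r^{O(\alpha^6\log\alpha)}.$$

A vector $x\in[m]^{U\times[b]}$ defines the injection $u\mapsto(u,(x_{u1},\dots,x_{ub}))$, and hence weights $w^x$. A vector $y\in[m]^{U\times[b]}$ defines a labeling of $W$, in which $(u,a)$ gets the label with signs $\mathsf g(a_l,y_{ul})$, $l\in[b]$. Let $H^y$ be the anchored set of this labeling. By Proposition 4,
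$$w^x(H^y)=F\bigl((\mathsf g(x_{ul},y_{ul}))_{u,l}\bigr).$$
By Proposition 3, $0\le F\le M$.

Let $\mathcal P$ be a formulation of size $\sigma$, and suppose that $\max_{\mathcal P}\sum_jw^x_jh_j\le\alpha M$ for every $x$. By linear programming duality, the function $(\alpha+1)M-\sum_jw^x_jh_j$ agrees on $\mathcal P$ with a nonnegative combination of the $\sigma$ slacks and the constant $1$. Evaluate this identity at a point of $\mathcal P$ that projects to the incidence vector of $H^y$. It follows that the matrix $\bigl((\alpha+1)M-w^x(H^y)\bigr)_{x,y}$ has nonnegative rank at most $\sigma+1$.

Let $f$ be the positive function $(\alpha+1)M-F$ divided by its mean. This mean is at most $(\alpha+1)M$. Since $\tilde{\mathbb E}F\ge(2\alpha+3)M$, we have $\tilde{\mathbb E}f<-1$. Thus $\tilde{\mathbb E}(f+1/N)<0$, and so $\deg_+(f+1/N)>D$. Proposition 5 gives
$$\sigma+1\ge2^{c_0(D-8q^2)}\ge2^{r+1}.$$

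Consequently, if $\sigma<2^r$, some $w^x$ has value greater than $\alpha M$ over $\mathcal P$. By Proposition 3, $\mathrm{opt}_{w^x}((1+\varepsilon)M)\le(1+\varepsilon)M$. □

## 5 Job-dependent uncertainty sets

Suppose now that each job $j$ is to be guaranteed against its own uncertainty set $\Delta_j$, and that no job may start before its baseline time. Job $j$ is then anchored by a baseline $z$ exactly when $z_j-z_i\ge L^{\Delta_j}_{ij}$ for all $i\prec j$. By Proposition 1, the case of equal sets $\Delta_j$ is (AnchRob).

Replace $L^\Delta_{ij}$ by $L^{\Delta_j}_{ij}$ in (1) and (2). Since $L^0_{ki}+L^{\Delta_j}_{ij}\le L^{\Delta_j}_{kj}$ for $k\prec i\prec j$, condition (1) is still the longest-path condition for the existence of a baseline. So Theorem 1 holds with the same proof. In this model its factor $\log n$ is nearly optimal among all algorithms.

**Theorem 4.** *Fix $\gamma>0$ and $\varepsilon\ge0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no polynomial algorithm for job-dependent uncertainty sets always returns a set that is anchored for deadline $(1+\varepsilon)M$ and weighs at least $\mathrm{opt}_w(M)/(\log n)^{1-\gamma}$.*

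*Proof.* We take $p=0$ and give each job $j$ a *list* of predecessors. The set $\Delta_j$ allows one job of the list to be delayed. Thus $j$ is protected if $z_j\ge z_k+\hat\delta_k$ for all $k$ in its list. Blocks and tameness are defined as before.

A Label Cover instance is a bipartite graph with edge set $E$, together with a set of allowed label pairs for each edge. Let $\kappa$ be a large prime. By Arora et al. (1998) and Raz (1998), a 3SAT formula of size $m$ can be turned, in time $m^{O(\log\kappa)}$, into an instance with at most $\kappa^d$ labels, where $d$ is an absolute constant. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $1/(4\kappa^2)$ of them.

As in the codes of Kautz and Singleton (1964), identify labels with graphs of polynomials of degree less than $d$ over $\mathbb F_\kappa$. Each label is then a set of $\kappa$ points of $\mathbb F_\kappa^2$, and two labels share fewer than $d$ points. So any $\lfloor\kappa/d\rfloor$ labels cover at least $\kappa^2/(4d)$ points. Put $\beta'=1/(64d)$.

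*Construction.* Block $C'_0$ is a single job. Block $C'_k$ has a first job $o$, a middle job $g$ of deviation $1$, and a last job $o'$. A *slot of rate $f$* consists of two copies of $\frac14C'_{k-1}$ in series, with weights further multiplied by $f$. The block has three parts.

- For each vertex $v$ and point $a\in\mathbb F_\kappa^2$, there is a job $y_{va}$ of deviation $1$ that precedes $g$. A slot of rate $\pi_v/\kappa^2$ joins $o$ to $y_{va}$, where $\pi$ is the distribution of a random end of a random edge.
- For each edge $uv$, a path from $g$ to $o'$ contains one slot of rate $1/|E|$ per allowed pair $(\lambda,\lambda')$. Every job in that slot adds to its list the jobs $y_{ua}$, $a\in\lambda$, and $y_{va}$, $a\in\lambda'$.
- A checkpoint of weight $\beta'$, with list $\{g\}$, lies on a separate path from $g$ to $o'$.

The instance is $C'_\kappa$ with $M=2$.

*Claim 1. If the formula is satisfiable, then $\mathrm{opt}_w(2)\ge\beta'\kappa/2$.*

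Put $o$ at time $0$, $g$ at time $1$, and $o'$ and the checkpoint at time $2$. Put $y_{va}$ at time $0$ if $a$ belongs to the label of $v$, and at time $1$ otherwise. On each edge path, give the whole unit of time to the slot of the chosen pair of labels. Schedule both copies of every slot of length $1$ recursively. The protected weight satisfies $F_k\ge\beta'+(1-\frac1{2\kappa})F_{k-1}$, so $F_\kappa\ge\beta'\kappa/2$. ⋄

*Claim 2. If the formula is unsatisfiable, then every $C'_k$ is tame.*

By induction, a slot contributes at most its rate times its length, and these bounds add up to at most the span. So we may assume that the checkpoint is protected, which implies $z_{o'}-z_g\ge1$. We must show that the slots fall short of the span by at least $\beta'$.

Call $y_{va}$ *early* if its time is at most $z_g-\frac12$. Let $\theta$ be the total rate of the slots leading to early jobs. The slots before $g$ contribute at most $z_g-z_o-\theta/2$. This suffices if $\theta\ge1/(32d)$.

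Assume $\theta<1/(32d)$. Call a vertex *heavy* if it has at least $\kappa^2/(4d)$ early jobs. The heavy vertices have $\pi$-measure less than $1/8$, so they meet less than a quarter of the edges. Call a label *available* at $v$ if all its jobs $y_{va}$ are early. A vertex that is not heavy has fewer than $\kappa$ available labels.

Call an edge *covered* if one of its allowed pairs consists of available labels. Choosing available labels at random satisfies a covered edge without a heavy end with probability at least $\kappa^{-2}$. Such edges therefore form at most a quarter of $E$. So at least half of the edges are not covered.

On the path of an uncovered edge, every protected job has time greater than $z_g+\frac12$, and deviations inside the slots are at most $\frac14$. Raise all times on this path to at least $z_g+\frac14$, as in Lemma 1. This shows that the path contributes at most $(z_{o'}-z_g-\frac14)/|E|$. The total shortfall is at least $1/8\ge\beta'$. ⋄

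The instance has $n=m^{O(\kappa\log\kappa)}$ jobs. The two claims separate the cases by a factor $\beta'\kappa/(4(1+\varepsilon))$. Take $\kappa$ between $(\log m)^a$ and $2(\log m)^a$ for a large constant $a$. The reduction is then quasi-polynomial, and this factor exceeds $(\log n)^{1-\gamma}$ for large $m$. □

## 6 Conclusion

The relaxation of (Dom) is within a logarithmic factor of the optimum on every instance whose deadline has a constant relative margin, and this factor is attained. Other compact formulations can improve the exponent of the logarithm at most to $1/6$. In particular, the polyhedral characterization known for equal deviations has no compact counterpart for unequal ones, even up to a constant factor.

Two questions remain open. The best exponent achievable by compact formulations lies between $1/6$ and $1$, and we have not determined it. Also, Theorem 4 relies on job-dependent uncertainty sets. We do not know whether a polynomial algorithm can beat the factor $\log n$ when the uncertainty set is common to all jobs.

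## A Consistent local labelings

As in Charikar et al. (2009), we round Gaussian vectors whose correlations decay with distance. Positivity comes from the classical recurrence for non-backtracking walks, which also underlies the Ihara–Bass formula.

*Proof of Lemma 3.* Let $\lambda=1-q^{-2}$ and $\omega=e^{2\pi\mathrm i/q}$. The *phase* of a walk is $\omega$ raised to the sum of its shifts. Define a Hermitian matrix $\Sigma$ on $U$ as follows. If there is a $u$–$v$ path of length $k\le R$, it is unique, and $\Sigma_{vu}$ is $\lambda^k$ times its phase. Otherwise $\Sigma_{vu}=0$.

*Claim. For $|S|\le D$, the restriction of $\Sigma+q^{-2}I$ to $S$ is positive semidefinite.*

Let $Y$ be the subgraph formed by $S$ and all paths of length at most $R$ between vertices of $S$. It has at most $D^2R\le D^7$ vertices. Let $(A_k)_{vu}$ be the sum of the phases of the non-backtracking $u$–$v$ walks of length $k$ in $Y$. Each $A_k$ is Hermitian, and $\Sigma$ agrees with $\sum_{k\le R}\lambda^kA_k$ on $S$.

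By the girth bound, a non-backtracking walk of length at most $R$ is determined by its ends. So at most $D^{7\lceil k/R\rceil}$ non-backtracking walks of length $k$ leave any vertex of $Y$. For $k\ge R$, the operator norm of $\lambda^kA_k$ is thus at most $e^{-k/q^2}D^{14k/R}\le e^{-k/(2q^2)}$. Hence
$$\sum_{k>R}\lambda^k\|A_k\|_{\mathrm{op}}\le2q^2e^{-R/(2q^2)}\le2q^2D^{-16}\le q^{-2}. \tag{5}$$

Let $T$ be the diagonal matrix of degrees in $Y$. Extending a walk by one step gives $A_1^2=A_2+T$, and $A_1A_k=A_{k+1}+(T-I)A_{k-1}$ for $k\ge2$. Therefore $\Phi(x)=\sum_{k\ge0}x^kA_k$ satisfies
$$\bigl(I-xA_1+x^2(T-I)\bigr)\Phi(x)=(1-x^2)I\qquad\text{for }0\le x\le\lambda.$$
On this interval $\Phi$ is continuous, Hermitian and invertible, and $\Phi(0)=I$. So $\Phi(\lambda)$ is positive definite, and (5) gives the claim. ⋄

Let $(\zeta_u)_{u\in S}$ be a centered, circularly symmetric complex Gaussian vector with
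$$\mathbb E\,\zeta_v\bar\zeta_u=(\Sigma+q^{-2}I)_{vu}/(1+q^{-2}).$$
Let $\mu_S$ be the distribution of the labels $\varphi_u=\lfloor q\arg(\zeta_u)/(2\pi)\rfloor$. The covariances do not depend on $S$, so these distributions are consistent.

For an edge $uv$, we have $\omega^{-c_{uv}}\zeta_v=\rho\,\zeta_u+\sqrt{1-\rho^2}\,\zeta'$. Here $\rho=(q^2-1)/(q^2+1)$, and $\zeta'$ is a standard complex Gaussian independent of $\zeta_u$. The angle between complex numbers $a$ and $a+b$ is at most $\pi|b|/|a|$. Moreover,
$$\frac{\sqrt{1-\rho^2}}{\rho}=\frac{2q}{q^2-1},\qquad\mathbb E|\zeta'|=\frac{\sqrt\pi}2,\qquad\mathbb E|\zeta_u|^{-1}=\sqrt\pi.$$
The expected angle between $\omega^{-c_{uv}}\zeta_v$ and $\zeta_u$ is therefore at most $\pi^2q/(q^2-1)$. After multiplication by $q/(2\pi)$ this is at most $2$, and rounding to integers adds at most $1$. □

## References

S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy (1998). Proof verification and the hardness of approximation problems. *J. ACM* 45.

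A. Bazzi, S. Fiorini, S. Pokutta, O. Svensson (2019). No small linear program approximates vertex cover within a factor $2-\varepsilon$. *Math. Oper. Res.* 44.

P. Bendotti, P. Chrétienne, P. Fouilhoux, A. Pass-Lanneau (2021). Dominance-based linear formulation for the Anchor-Robust Project Scheduling Problem. arXiv:2106.12055.

P. Bendotti, P. Chrétienne, P. Fouilhoux, A. Pass-Lanneau (2023). The Anchor-Robust Project Scheduling Problem. *Oper. Res.*, doi:10.1287/opre.2022.2315.

D. Bertsimas, M. Sim (2004). The price of robustness. *Oper. Res.* 52.

G. Braun, S. Fiorini, S. Pokutta, D. Steurer (2015). Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* 40.

S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer (2016). Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63.

M. Charikar, K. Makarychev, Y. Makarychev (2009). Integrality gaps for Sherali–Adams relaxations. *STOC*.

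W. Kautz, R. Singleton (1964). Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory* 10.

P. Kothari, R. Meka, P. Raghavendra (2017). Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*; arXiv:1610.02704.

A. Lubotzky, R. Phillips, P. Sarnak (1988). Ramanujan graphs. *Combinatorica* 8.

R. Raz (1998). A parallel repetition theorem. *SIAM J. Comput.* 27.

M. Skutella (1998). Approximation algorithms for the discrete time-cost tradeoff problem. *Math. Oper. Res.* 23.

O. Svensson (2013). Hardness of vertex deletion and project scheduling. *Theory Comput.* 9.

H. R. Tiwary, V. Verdugo, A. Wiese (2019). On the extension complexity of scheduling. arXiv:1902.10271.

M. Yannakakis (1991). Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43.

D. Zuckerman (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory Comput.* 3.
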